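# Model-free Probability Estimation Is Easier with More Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Class probabilities can be recovered from hard classifiers trained with varying class weights. This approach is model-free in the sense that it only needs a family of classifiers that approximates the weighted Bayes rules. In this paper, we determine how accurately probabilities can be estimated under that assumption. For a family of finite VC dimension, analyzing the weighted problems one at a time leads to a squared error of order $n^{-2/3}$, which is optimal for two classes. We show that with $K$ classes the rate improves to $n^{-K/(K+1)}$, up to logarithms, provided that the probabilities stay away from zero and have a bounded joint density. The upper bound holds for every VC family on every input space, needs no smoothness, and allows misspecification. A matching lower bound holds for ReLU networks of fixed size. For three classes we also find the dependence on the VC dimension $V$: the optimal rate is $\min\{Vn^{-3/4},(V/n)^{2/3}\}$ up to logarithms. The gain arises because the Bayes rules for different weights form a redundant code, which can be approximately reconstructed from a small random subset of them.

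**Key Words and Phrases:** border weight, hard classification, metric entropy, minimax rate, multicategory classification, probability estimation, VC dimension.

## 1 Introduction

Many classification tasks call for probabilities as well as labels. Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(X,Y)$, where $X$ takes values in a measurable space $\mathcal S$ and $Y\in\{1,\dots,K\}$. We wish to estimate $p=(p_1,\dots,p_K)$, where $p_k(x)=\Pr(Y=k\mid X=x)$. We write $P$ for the unknown law of $X$ and $\|\cdot\|$ for the $L^2(P)$ norm.

Logistic regression and discriminant analysis specify the form of $p$. An alternative is to specify only a family $\mathcal H$ of hard classifiers. With class weights $\pi$, the Bayes rule is $\arg\max_k\pi_kp_k(x)$, so the way in which the decision at $x$ changes with $\pi$ reveals $p(x)$. Langford and Zadrozny (2005) and Wang, Shen and Liu (2008) developed this idea for two classes. Wu, Zhang and Liu (2010) extended it to $K$ classes through the *border weight*, at which all classes tie, and studied consistency. Wang, Zhang and Wu (2019) and Zeng and Zhang (2022) reduced the computation by using binary subproblems.

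These methods raise a basic question. If all we know about the form of $p$ is that $\mathcal H$ contains good classifiers for the weighted problems, how well can $p$ be estimated?

Existing theory suggests the answer $n^{-2/3}$ in squared error. Suppose that $\mathcal H$ has VC dimension $V$ and the log-odds have a bounded density. A single weighted problem with its Bayes rule in $\mathcal H$ can then be solved with regret $(V/n)^{2/3}$, up to logarithms (Tsybakov, 2004; Massart and Nédélec, 2006). The reduction of Langford and Zadrozny converts average regret into squared error. For two classes the exponent is optimal, since threshold classifiers already give the isotonic regression model. The binary model is a VC-major class in the terminology used by Baraud (2016). Related work on omniprediction also combines classifiers for many losses into one probability estimate (Gibbs and Tibshirani, 2025). Its guarantees concern a different criterion, and the multiclass rates of Hu, Tian and Yang (2026) deteriorate as $K$ grows.

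In this paper, we show that additional classes improve the rate. If the $p_k$ are bounded below and $p(X)$ has a bounded density on the simplex, then

$$
E\|\hat p-p\|^2\le C\left\{\mathcal E(\mathcal H)+V^{\frac{2K-2}{K+1}}\,n^{-\frac K{K+1}}\log^5n\right\},
$$

where $\mathcal E(\mathcal H)$ is the approximation error of $\mathcal H$ averaged over the weights. The exponents $3/4,4/5,5/6,\dots$ are optimal. To our knowledge, no exponent above $2/3$ was previously known in this generality for any $K$.

The improvement comes from the existence of the border weight. The three pairwise boundaries among any three classes must meet there, so two of them carry information about the third. This constraint is absent for $K=2$, and it is not used when the weighted classifiers are fitted separately.

Section 2 sets up weighted classification and gives an exact measure of inconsistency among classifiers. Section 3 presents the estimator and its risk bound. Section 4 gives lower bounds, and Section 5 concludes. All proofs are in the appendix.

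## 2 Weighted Classification and Cyclic Decisions

Throughout, $K\ge3$ and $p_k(x)\ge\kappa$ for a known $\kappa>0$. Put

$$
T=1+\log(1/\kappa),\qquad u_k=\log(p_k/p_K),\qquad u_{ij}=u_i-u_j\in(-T,T).
$$

We assume the usual measurability conditions of VC theory.

### 2.1 Weighted Binary Classification

Consider classes $i$ and $j$, with $t=\log(\pi_j/\pi_i)$. The weighted Bayes rule prefers $i$ to $j$ at $x$ when $t<u_{ij}(x)$. As $t$ varies, its decisions form the step function $I(t<u_{ij}(x))$. The decisions of fitted classifiers need not be monotone in $t$.

Call a measurable function $g:\mathbb R\to\{0,1\}$ a *profile* if $g(t)=1$ for $t<-T$ and $g(t)=0$ for $t>T$. Define

$$
v(g)=\int[g(t)-I(t<0)]\,dt,\qquad
\varrho(g,a)=\int|t-a|\,|g(t)-I(t<a)|\,dt,
$$

and let $\varrho(g)=\varrho(g,v(g))$. Thus $v(g)\in[-T,T]$ is the point at which the decisions switch after being sorted, as in Langford and Zadrozny (2005). The quantity $\varrho(g)$ measures their failure to be monotone.

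### 2.2 Weighted Multiclass Classification

With three classes, the pairwise decisions at a common weight vector may form a cycle. The three log weight ratios around the triangle sum to zero. Accordingly, for three profiles define

$$
\operatorname{Cyc}(g_1,g_2,g_3)=\operatorname{area}\{(t_1,t_2):g_1(t_1)=g_2(t_2)=g_3(-t_1-t_2)\}.
$$

This set is contained in $[-2T,2T]^2$.

**Proposition 1.** *For all profiles and all $a\in\mathbb R$,*

$$
\varrho(g,a)=\varrho(g)+\tfrac12(a-v(g))^2, \tag{1}
$$

$$
\operatorname{Cyc}(g_1,g_2,g_3)=\sum_{r=1}^3\varrho(g_r)+\frac12\Big(\sum_{r=1}^3v(g_r)\Big)^2. \tag{2}
$$

The cycle area therefore vanishes exactly when the three profiles are monotone almost everywhere and switch at a common border weight. The cancellation behind (2) also appears in Kalai's (2002) formula for the probability of a Condorcet cycle.

Let $A_K$ be the simplex of weights and $d\pi$ its uniform probability measure. The regret of a classifier $h$ under the loss $\pi_YI(h(X)\ne Y)$ is

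$$
\operatorname{Reg}_\pi(h)=E\Big[\max_k\pi_kp_k(X)-\pi_{h(X)}p_{h(X)}(X)\Big].
$$

We measure the quality of $\mathcal H$ by

$$
\mathcal E(\mathcal H)=\int_{A_K}\inf_{h\in\mathcal H}\operatorname{Reg}_\pi(h)\,d\pi .
$$

This is zero when $\mathcal H$ contains every weighted Bayes rule. The best classifier may be chosen separately for each $\pi$.

We assume that the sets $\{h=k\}$, for $h\in\mathcal H$ and $k\le K$, form a class of VC dimension at most $V$, with $V\ge1$. Let $\mathcal C$ consist of these sets, their complements, $\emptyset$ and $\mathcal S$.

A probability estimate gives classifiers for all weights at once. We record the corresponding elementary bound.

**Proposition 2.** *For $q:\mathcal S\to A_K$, let $h^q_\pi=\arg\max_k\pi_kq_k$. Then*

$$
\int_{A_K}\operatorname{Reg}_\pi(h^q_\pi)\,d\pi\le C\|q-p\|^2,
$$

*where $C$ depends only on $K$ and $\kappa$.*

## 3 Methodology

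### 3.1 Joint Scheme for Probability Estimation

A *system* $G$ assigns to each pair $i<j$ a step function $t\mapsto G_{ij}(t)\in\mathcal C$, equal to $\mathcal S$ for $t<-T$ and to $\emptyset$ for $t>T$. The set $G_{ij}(t)$ is the region where $i$ is preferred to $j$. Put $G_{ji}(t)=\mathcal S\setminus G_{ij}(-t)$.

At each $x$, the system gives profiles $g_{ij}(t)=I(x\in G_{ij}(t))$. Define its log-odds and probabilities by

$$
v^G_k=v(g_{kK})\quad(k<K),\qquad v^G_K=0,\qquad
p^G_k=\frac{\exp(v^G_k)}{\sum_j\exp(v^G_j)}.
$$

Its *incoherence* at $x$ is

$$
\iota_G(x)=\sum_{i<j<k}\operatorname{Cyc}(g_{ij},g_{jk},g_{ki}).
$$

Evaluating $\iota_G$ requires no labels.

Split the sample into three equal parts, and let $P_n$ be the empirical law of the inputs in the first part. Let $\Gamma$ be the set of powers of two in $[1/n,1]$. The Brier loss of $q$ at $(x,y)$ is $\sum_k(q_k(x)-I(y=k))^2$.

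**Joint Scheme:**

1. For each $(\eta,\varepsilon)\in\Gamma^2$, consider the systems with $P_n\iota_G\le\eta^2$. Choose a maximal subset $\mathcal N_{\eta,\varepsilon}$ whose log-odds $v^G$ are at mutual $L^2(P_n)$ distance at least $\varepsilon$.
2. For each $(\eta,\varepsilon)$, minimize the Brier loss of $p^G$ over $G\in\mathcal N_{\eta,\varepsilon}$ on the second part.
3. Among these minimizers, let $\hat p$ have the smallest Brier loss on the third part.

Each $\mathcal N_{\eta,\varepsilon}$ is finite because the log-odds are bounded. It is nonempty because the system with all profiles $I(t<0)$, $i<j$, has zero incoherence. The scheme uses only $\mathcal H$, $\kappa$ and the data.

### 3.2 Theoretical Properties

A class helps only if it adds a direction in which the probabilities vary. The following condition counts such directions.

**Definition 1:** A set $J$ of $m$ classes is *$\Lambda$-diffuse* if, for $i\in J$, the vector $(u_{ki}(X))_{k\in J\setminus\{i\}}$ has a Lebesgue density bounded by $\Lambda$. This does not depend on the choice of $i$. Two classes are *linked* if they belong to a common $\Lambda$-diffuse set of size $m$. For $m\ge3$, condition $D(m,\Lambda)$ says that the graph of linked pairs is connected. Condition $D(2,\Lambda)$ imposes no restriction.

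A bounded density for $p(X)$ on the simplex gives $D(K,\Lambda)$. Smaller values of $m$ cover problems with many classes and few inputs. For instance, the five-class planar Example 4 of Wu, Zhang and Liu (2010), restricted to a disc, satisfies $D(3,\Lambda)$.

From now on, $c$ and $C$ denote positive constants depending only on $K$, $\kappa$ and $\Lambda$. The key step is to show that there are few distinguishable systems near the truth with small incoherence.

**Proposition 3.** *Assume $D(m,\Lambda)$, let $n\ge3$, and put $s=V\log^2n$. There is a constant $C_1$ with the following property. Suppose that $\eta\ge1/n$, $C_1\eta\le\varepsilon\le1$ and $R\ge\varepsilon$. Let $\mathcal P$ be a finite set of systems such that*

$$
P\iota_G\le\eta^2,\qquad \|v^G-u\|\le R,\qquad \|v^G-v^{G'}\|\ge\varepsilon
$$

*for all $G\in\mathcal P$ and all $G'\in\mathcal P\setminus\{G\}$. Then*

$$
\log|\mathcal P|\le C\,\frac R\varepsilon\,s^{2-2/m}\,\varepsilon^{-2/m}\log n .
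$$

Only the true distribution has to satisfy the density condition. The systems in $\mathcal P$ need not.

**Theorem 1.** *For every $m\in\{2,\dots,K\}$ for which $D(m,\Lambda)$ holds, and every $n\ge3$, the Joint Scheme satisfies*

$$
E\|\hat p-p\|^2\le C\left\{\mathcal E(\mathcal H)+\Big(\frac{V^{2m-2}}{n^m}\Big)^{1/(m+1)}\log^5n\right\}. \tag{3}
$$

The estimator adapts to $m$, $\Lambda$ and $\mathcal E(\mathcal H)$. The input space enters the bound only through $V$.

**Remark 1.** Here is an informal account of Proposition 3. Describing one log-odds function to accuracy $\delta$ takes about $1/\delta$ level sets. Suppose that we record only a random fraction of them. At some inputs, the recorded sets reveal every term of a sum $u_{ik_1}+u_{k_1k_2}+\dots+u_{k_dj}$, and hence reveal $u_{ij}$. These inputs act as training data for the unrecorded level sets of $u_{ij}$, which can then be learned because they belong to a VC class. About $\varepsilon^{-2/m}$ recorded sets turn out to suffice.

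Recovering a codeword from a random subset of its symbols is the idea of Katz and Trevisan (2000) for locally decodable codes. Here the revealed inputs are strongly dependent, and the useful path depends on the shape of the error to be detected. Our choice of path is in the spirit of the spread arguments of Alweiss, Lovett, Wu and Zhang (2021).

**Remark 2.** By Proposition 2, the right side of (3) also bounds, up to a constant, the expected average regret of the rules $\arg\max_k\pi_k\hat p_k$. Thus, when $\mathcal E(\mathcal H)=0$ and $m\ge3$, estimating probabilities first improves on the usual $n^{-2/3}$ guarantee for the hard classification problems themselves, on average over the weights.

## 4 Minimax Lower Bounds

Fix $2\le m\le K$. Let $\mathcal S=[0,1]^m$, and write $x=(\bar x,x_m)$ with $\bar x\in[0,1]^{m-1}$. A *hat* is a function

$$
\tfrac12\big(\delta-|\bar x-z|_\infty\big)_+\,I(x_m\in F),
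$$

where $\delta\ge0$, $z\in\mathbb R^{m-1}$ and $F$ is an interval. Let $\mathcal H_V$ consist of the rules $\arg\max_kf_k$, with ties going to the smallest index, where

$$
f_k(x)=x_{\min(k,m-1)}+a_k\quad(k<K),\qquad
f_K(x)=a_K+\text{a sum of at most $V$ hats},
$$

and the intercepts $a_k$ are arbitrary.

**Theorem 2.** *Let $2\le V\le n$ and $0\le e_0\le1$. The family $\mathcal H_V$ has VC dimension at most $CV\log V$. Consider the distributions for which $X$ is uniform, $p_k\ge1/(eK)$, condition $D(m,2^{m-1})$ holds, and $\mathcal E(\mathcal H_V)\le e_0$. Over these distributions,*

$$
\inf_{\hat p}\sup E\|\hat p-p\|^2\ge c\Big[e_0+\min\big\{Vn^{-m/(m+1)},\,(V/n)^{2/3}\big\}\Big].
$$

*The constants depend only on $K$.*

For $m\ge3$, $V=2$ and large $n$, the proof uses only hats with $F=[0,1]$. The scores are then ReLU networks whose size does not grow with $n$.

Combining the two theorems gives the following rates.

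**Corollary 1.** *Fix $K$, $m$, $\kappa\le1/(eK)$ and $\Lambda\ge2^{m-1}$. Take the minimax risk under $D(m,\Lambda)$ and $\mathcal E(\mathcal H)\le e_0\le 1$, in the worst case over families $\mathcal H$ of VC dimension at most $V$, where $C\le V\le n$. Up to constants and powers of $\log n$, it equals*

(a) *$e_0+n^{-m/(m+1)}$, for every $m$, when $V$ is fixed;*

(b) *$e_0+\min\{Vn^{-3/4},(V/n)^{2/3}\}$, uniformly in $V$, when $m=3$;*

(c) *$e_0+(V/n)^{2/3}$, uniformly in $V$, when $m=2$.*

Part (c) shows that some condition on the spread of $p(X)$ is necessary. Without one, additional classes do not improve the worst-case rate.

## 5 Conclusion

We have determined the optimal exponent for probability estimation when a VC family approximates the weighted Bayes rules. For $K$ classes with diffuse probabilities it is $K/(K+1)$. Its distance from the parametric exponent therefore shrinks as the number of classes grows.

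The results have limitations. The Joint Scheme searches over a large net and is not computationally efficient, and we do not claim its rate for the schemes of Wu, Zhang and Liu (2010). The constants grow with $K$ and $1/\kappa$. For $m\ge4$, the upper and lower bounds agree in $n$ but differ in their power of $V$, and we leave that dependence open.

## Appendix

We use four published results. The constants in the first two are absolute.

**(T1) Covering** (Haussler, 1995). A class of VC dimension at most $V$ has, for $0<\gamma<1$, a $\gamma$-net of size at most $(C/\gamma)^{CV}$ for the distance $P(D\triangle D')$.

**(T2) Relative deviations** (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For such a class, with probability at least $1-1/n$, every member $D$ satisfies $P(D)\le2P_n(D)+CV\log n/n$ and the same inequality with $P$ and $P_n$ exchanged.

**(T3) Weighted Janson inequality** (Janson, 1990; Riordan and Warnke, 2015, Remark 3). Select items from a finite set independently. Let $I_\alpha$ indicate that all items of a set $Q_\alpha$ are selected, and let $\Xi=\sum_\alpha c_\alpha I_\alpha$ with $c_\alpha>0$. Then

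$$
\Pr(\Xi\le E\Xi/2)\le\exp\Big(-\frac{(E\Xi)^2}{8\bar\Delta}\Big),\qquad
\bar\Delta=\sum_{Q_\alpha\cap Q_\beta\ne\emptyset}c_\alpha c_\beta E(I_\alpha I_\beta).
$$

The sum is over ordered pairs and includes $\alpha=\beta$.

**(T4) Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Suppose that $p$ can take either of two forms on each of $H$ disjoint regions, independently, and is fixed elsewhere. Suppose that changing one region changes $p$ by at least $\Delta$ in squared norm, and changes the law of the sample by at most a constant in Kullback–Leibler divergence. Then the minimax risk is at least $cH\Delta$.

**Proof of Proposition 1.** Put $v=v(g)$ and $\bar g(t)=I(t<v)$, so that $\int(g-\bar g)=0$. Since $\varrho(g,a)=\int(t-a)[g(t)-I(t<a)]\,dt$, we have

$$
\varrho(g,a)=\int(t-v)(g-\bar g)\,dt+\int_a^v(t-a)\,dt,
$$

which is (1).

The indicator of a cycle is $g_1g_2g_3+(1-g_1)(1-g_2)(1-g_3)$. Replacing $g_1$ by $\bar g_1$ decreases it by

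$$
(g_1-\bar g_1)(t_1)\,[g_2(t_2)+g_3(-t_1-t_2)-1].
$$

The integral of the bracket over $t_2$ is $t_1+v(g_2)+v(g_3)$. As $g_1-\bar g_1$ has integral zero, the area decreases by exactly $\varrho(g_1)$. By symmetry, we can replace $g_2$ and $g_3$ in the same way. For the three step functions, the cycle set is a right triangle with legs of length $|\sum_rv(g_r)|$. This proves (2). □

We note two pointwise consequences for a system $G$. We have $v(g_{ji})=-v(g_{ij})$ and $\varrho(g_{ji})=\varrho(g_{ij})$. Applying (1) and (2) to the triples containing class $K$ gives

$$
\sum_{i<j}\varrho(g_{ij},v^G_i-v^G_j)\le C\iota_G. \tag{4}
$$

Using instead $u_{ij}+u_{jk}+u_{ki}=0$ gives

$$
\iota_G+|v^G-u|^2\le C\sum_{i<j}\varrho(g_{ij},u_{ij}). \tag{5}
$$

**Proof of Proposition 2.** Fix $x$ and put $\Delta=\max_k|q_k(x)-p_k(x)|$. If the Bayes rule chooses $i$ and $h_\pi^q$ chooses $j\ne i$, then $0\le\pi_ip_i-\pi_jp_j\le2\Delta$. This linear function of $\pi$ changes at rate $p_i+p_j\ge2\kappa$ when weight is moved from $j$ to $i$. The weights satisfying the inequality therefore have measure at most $C\Delta$. Thus the average regret at $x$ is at most $C\Delta^2$. Integrate over $x$. □

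**Proof of Proposition 3.** We construct a short random code and show that it distinguishes at least half of the members of $\mathcal P$. The parameters $M,\rho\ge1$ are chosen at the end, and no constant depends on them.

*Step 1: Integer labels.* Fix $G\in\mathcal P$ and $\delta\in\Gamma$. Write

$$
v=v^G,\qquad z_k=\lfloor v_k/\delta\rfloor,\qquad N=\lceil2T/\delta\rceil+2.
$$

Then $|z_i-z_j|\le N$. For an offset $\sigma\in[0,\delta)$, consider the thresholds $t_l=\sigma+l\delta$, $|l|\le N$.

For $i<j$ we have $g_{ij}(t_{-N})=1$ and $g_{ij}(t_N)=0$. Bisection on the indices therefore returns a label $L=L_{ij}(x)$ with $g_{ij}(t_L)=1$ and $g_{ij}(t_{L+1})=0$, whether or not the profile is monotone. Each output is reached by a unique sequence of comparisons. Hence $\{L_{ij}=l\}$ is an intersection of at most $C\log n$ members of $\mathcal C$. Put $L_{ji}=-L_{ij}$.

Call $x$ *clean* if $g_{ij}(t_l)=I(t_l<v_i-v_j)$ whenever $i<j$ and $|t_l-(v_i-v_j)|\ge\delta$. At a clean point, $t_L<v_i-v_j+\delta$ and $t_{L+1}>v_i-v_j-\delta$. Consequently,

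$$
|\delta L_{ij}-(v_i-v_j)|<3\delta,\qquad |L_{ij}-(z_i-z_j)|\le3. \tag{6}
$$

Let $b_\delta$ be the $P$-measure of the points that are not clean. By averaging over $\sigma$, we may fix an offset, depending on $G$ and $\delta$, for which

$$
b_\delta\le\frac1\delta\sum_{i<j}P\int_{|t-(v_i-v_j)|\ge\delta}|g_{ij}(t)-I(t<v_i-v_j)|\,dt .
$$

The powers of two not exceeding $y$ sum to at most $2y$. Together with (4), this gives

$$
\sum_{\delta\in\Gamma}\delta^2b_\delta\le C\eta^2. \tag{7}
$$

Let $O_\delta$ be the set of clean points with $\max_k|v_k-u_k|\le\rho\delta$. Another geometric sum gives

$$
\sum_{\delta\in\Gamma}\delta^2P(O_\delta^c)\le C\eta^2+2R^2/\rho^2. \tag{8}
$$

*Step 2: The code.* An *item* is a tuple $(\delta,i,j,l)$ with $\delta\in\Gamma$, $i\ne j$ and $|l|\le N$. We identify it with $(\delta,j,i,-l)$. There are at most $Cn$ items. Select each independently with probability

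$$
\tau=\tau_\delta=\min(1,M\delta),
$$

and use the same selection for all systems. The expected number selected is at most $CM\log n$.

Let $\mathcal D$ be the class of unions of at most $12K+1$ sets, each an intersection of at most $C\log n$ members of $\mathcal C$. Put $\gamma=n^{-K-3}$. Approximating each constituent set by (T1) gives a $\gamma$-net $\mathcal D_0$ of $\mathcal D$ with $\log|\mathcal D_0|\le Cs$.

The *code* of $G$ lists, for every selected item, a member of $\mathcal D_0$ within $\gamma$ of the corresponding set $\{L_{ij}=l\}$.

*Step 3: Paths.* This step and the next apply when $m\ge3$ and $\tau<1$. For a linked pair $i<j$, fix a $\Lambda$-diffuse set $J$ of size $m$ containing it, and put $J_0=J\setminus\{i,j\}$. A *path* is a sequence

$$
i=k_0,\ k_1,\dots,k_d,\ k_{d+1}=j,
$$

with $d\ge1$ distinct interior vertices in $J_0$. Its *value* at $x$ is $\sum_{r=0}^dL_{k_rk_{r+1}}(x)$. It is *open* at $x$ if all the items $(\delta,k_r,k_{r+1},L_{k_rk_{r+1}}(x))$ are selected. These items are distinct, so this event has probability $\tau^{d+1}$.

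For $|l|\le N$, define

$$
W_l(x)=\sum_{\text{paths}}\tau^{-(d+1)}\,I\big(\text{open at }x,\ |\text{value}-l|\le3K\big),
$$

$$
B_l=O_\delta\cap\{z_i-z_j=l\},\qquad D_l=\{|L_{ij}-l|\le6K\}\in\mathcal D.
$$

At a clean point, (6) shows that every path has value within $3(K-1)$ of $z_i-z_j$. Thus every open path contributes to $W_l$ on $B_l$, and $W_l$ vanishes at clean points outside $D_l$. Also, $E\sum_lW_l(x)\le C$ for every $x$, where the expectation is over the selection. It follows that

$$
Z_\delta:=\sum_{\text{linked pairs}}\ \sum_l\int_{D_l^c}W_l\,dP
\qquad\text{satisfies}\qquad EZ_\delta\le Cb_\delta. \tag{9}
$$

*Step 4: Large sets are detected.* For $\lambda\ge1$, put

$$
\theta=\Lambda(6\rho\delta)^{m-1}\lambda^{m-2}\tau^{-(m-1)}=\Lambda(6\rho/M)^{m-1}\lambda^{m-2}.
$$

We claim that every fixed $B\subset B_l$ with $P(B)\ge\theta$ satisfies

$$
\Pr\Big(\int_BW_l\,dP<2^{-K-1}P(B)\Big)\le e^{-c\lambda}. \tag{10}
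$$

Let $\nu=P(\,\cdot\mid B)$, $y_k=z_k-z_i$ and $\beta=\tau/\lambda$. Write $y_U=(y_k)_{k\in U}$. On $B$ we have $y_i=0$ and $y_j=-l$. If $y_{J_0}$ is also fixed, then $(u_{ki})_{k\in J\setminus\{i\}}$ is confined to a cube of side $(2+4\rho)\delta\le6\rho\delta$. The density bound shows that every value of $y_{J_0}$ has $\nu$-measure at most $\tau\beta^{m-2}$.

Call $U\subset J_0$ *light* at $x\in B$ if

$$
\nu\{y_U=y_U(x)\}\le\tau\beta^{|U|}.
$$

The set $J_0$ is light, and the empty set is not, because $\tau<1$. Assign to each $x$ a light set of smallest size, breaking ties in a fixed order. Some nonempty $U$ is assigned to a subset $B_U\subset B$ with $\nu(B_U)\ge2^{-K}$. Put $d=|U|$, and fix a path whose interior vertices are the elements of $U$.

We show that for every nonempty set $F$ of edges of this path,

$$
\nu\{x\in B_U:\text{the labels on }F\text{ take prescribed values}\}\le7^{|F|}\tau^{|F|}/\lambda. \tag{11}
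$$

By (6), the prescribed labels leave at most $7^{|F|}$ possibilities for the differences of the $y_k$ along the edges of $F$. Fix one possibility. There are two cases.

- If $F$ contains all $d+1$ edges, then $y_U$ is determined. Since $U$ is light on $B_U$, the measure is at most $\tau\beta^d\le\tau^{d+1}/\lambda$.
- Otherwise, the edges of $F$ divide the $d+2$ vertices into $d+2-|F|$ components, with $i$ and $j$ in different components. Choose one vertex from each of the other components. This gives a proper subset $U'\subset U$ of size $d-|F|$ such that $y_{U'}$ determines $y_U$. The set $U'$ is not light at any point of $B_U$, so $y_{U'}$ takes at most $\tau^{-1}\beta^{-(d-|F|)}$ values there. Each contributes measure at most $\tau\beta^d$. The total is at most $\beta^{|F|}\le\tau^{|F|}/\lambda$.

This proves (11).

Now let $\Xi$ be the $\nu$-measure of the points of $B_U$ at which the fixed path is open. Grouping points by their vectors of edge labels writes $\Xi$ in the form required by (T3), with $E\Xi=\tau^{d+1}\nu(B_U)$. Two label vectors that agree exactly on $F$ are both selected with probability $\tau^{2d+2-|F|}$. By (11),

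$$
\bar\Delta\le\nu(B_U)\sum_{F\ne\emptyset}\frac{7^{|F|}\tau^{|F|}}\lambda\,\tau^{2d+2-|F|}\le\frac{8^K\nu(B_U)\tau^{2d+2}}\lambda .
$$

Hence $\Pr(\Xi\le E\Xi/2)\le e^{-c\lambda}$. Since $\int_BW_l\,dP\ge P(B)\tau^{-(d+1)}\Xi$, claim (10) follows.

*Step 5: A good selection.* Take $\lambda$ to be a sufficiently large constant multiple of $s$. Call $G$ *good* if the following hold.

(i) At most $CM\log n$ items are selected.

(ii) $\sum_{\delta<1/M}\delta^2Z_\delta\le C\eta^2$.

(iii) For every $\delta<1/M$ in $\Gamma$, every linked pair, every $|l|\le N$ and every $D\in\mathcal D_0$,

$$
P(B_l\setminus D)\le\theta+2^{K+1}\int_{D^c}W_l\,dP .
$$

For $m=2$ we require only (i).

With suitable constants, each condition fails with probability at most $1/6$. For (i) this is Markov's inequality, and for (ii) it follows from Markov's inequality, (7) and (9). For (iii), apply (10) to $B=B_l\setminus D$ whenever $P(B)\ge\theta$, and take a union bound over at most $Cn\,e^{Cs}$ choices.

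There is therefore a selection for which at least half of $\mathcal P$ is good. Fix it. By (i), the number of possible codes is at most $\exp(CMs\log n)$.

*Step 6: Good systems with the same code are close.* Let $G$ and $G'$ be good and have the same code. Use primes for objects belonging to $G'$.

For each selected item, the sets $\{L_{ij}=l\}$ and $\{L'_{ij}=l\}$ differ in measure by at most $2\gamma$. Outside one set of measure at most $Cn\gamma$, all these pairs of sets agree, and hence all $W_l$ and $W_l'$ agree. Moreover, $W_l,W_l'\le Cn^{K-1}$, because $\tau\ge1/n$.

Fix a linked pair, or any pair if $m=2$, and put $\Delta=|(v_i-v_j)-(v_i'-v_j')|$.

If $\delta\ge1/M$, all items at scale $\delta$ are selected. The labels then agree outside the exceptional set, and (6) gives

$$
P(\Delta>6\delta)\le b_\delta+b'_\delta+Cn^{-2}. \tag{12}
$$

If $\delta<1/M$ and $m\ge3$, apply (iii) for $G$ with a member of $\mathcal D_0$ within $\gamma$ of $D_l'$. Since $n^K\gamma=n^{-3}$, we obtain

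$$
P(B_l\setminus D_l')\le\theta+C\int_{(D_l')^c}W_l'\,dP+Cn^{-3}.
$$

At a point of $B_l\cap D_l'$ that is clean for $G'$, we have $\Delta\le(6K+4)\delta$ by (6). The sets $B_l$ partition $O_\delta$, and there are at most $C/\delta$ of them. Summing over $l$ gives

$$
P\big(\Delta>(6K+4)\delta\big)\le P(O_\delta^c)+b_\delta'+CZ_\delta'+C\theta/\delta+Cn^{-2}. \tag{13}
$$

If $\delta<1/M$ and $m=2$, we bound this probability by one.

Since $\Delta\le4T$, we have pointwise

$$
\Delta^2\le Cn^{-2}+C\sum_{\delta\in\Gamma}\delta^2\,I\big(\Delta>(6K+4)\delta\big).
$$

Integrate this using (12) and (13), together with (7), (8) and condition (ii) for $G'$. The terms involving $\theta$ sum to at most $C\theta/M$. For $m=2$, the scales below $1/M$ contribute at most $CM^{-2}$.

The pairs under consideration connect every class to class $K$, and $v_K=v_K'=0$. In all cases, therefore,

$$
\|v-v'\|^2\le C\big(\eta^2+R^2/\rho^2+\rho^{m-1}s^{m-2}M^{-m}\big).
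$$

Take $C_1$, $C_2$ and $C_3$ sufficiently large, and set

$$
\rho=C_2R/\varepsilon,\qquad M=C_3\big(\rho^{m-1}s^{m-2}\varepsilon^{-2}\big)^{1/m}.
$$

Then $\|v-v'\|<\varepsilon$, so $G=G'$. Good systems thus have distinct codes, and $\log|\mathcal P|\le\log2+CMs\log n$. Since $\rho^{(m-1)/m}\le\rho$, this is the required bound. □

**Proof of Theorem 1.** At the cost of changing constants, let $n$ denote the size of each part of the sample, and assume $n\ge3$. Write $\mathcal E=\mathcal E(\mathcal H)$ and $r_n=V\log n/n$.

*Step 1: An approximating system.* Fix $i<j$. For $|t|\le T$ and $D\in\mathcal C$, let

$$
\phi(t,D)=E\big[(t-u_{ij}(X))_+I(X\in D)+(u_{ij}(X)-t)_+I(X\notin D)\big].
$$

Take $\pi$ proportional to $\omega$, where $\omega_i=1$, $\omega_j=e^t$ and $0\le\omega_k\le\kappa/2$ for the other classes. The quantity $\max_k\omega_kp_k-\omega_hp_h$ is at least

- $\kappa(t-u_{ij})_+$ where $h=i$;
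- $\kappa e^{-T}(u_{ij}-t)_+$ where $h=j$;
- $\kappa/2$ elsewhere.

As $|t-u_{ij}|\le2T$ and $\sum_k\omega_k\le C$, it follows that $\phi(t,\{h=i\})\le C\operatorname{Reg}_\pi(h)$.

The map from $(t,(\omega_k)_{k\ne i,j})$ to $\pi$ is injective, and its Jacobian is bounded below on this box. Integration gives

$$
\int_{-T}^T\inf_{D\in\mathcal C}\phi(t,D)\,dt\le C\mathcal E .
$$

Each $\phi(\cdot,D)$ is 1-Lipschitz, so a step function $t\mapsto G^*_{ij}(t)$ attains this integral to within $1/n$. By Fubini's theorem and (5), the resulting system satisfies

$$
P\iota_{G^*}+\|v^{G^*}-u\|^2\le C(\mathcal E+1/n). \tag{14}
$$

*Step 2: Empirical and population quantities.* Consider the sets of points that belong to all or none of three given members of $\mathcal C$. They form a class of VC dimension at most $CV$. Apply (T2) to this class and integrate over $(t_1,t_2)\in[-2T,2T]^2$. With probability at least $1-1/n$, for both $(Q,Q')=(P,P_n)$ and $(Q,Q')=(P_n,P)$, all systems satisfy

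$$
Q\iota_G\le2Q'\iota_G+Cr_n. \tag{15}
$$

On the same event, apply the argument to the profiles $g_{kK}$ of $G$, $g'_{Kk}$ of $G'$, and $I(t<0)$. By (2), their cycle area is $\varrho(g_{kK})+\varrho(g'_{kK})+\frac12(v_k^G-v_k^{G'})^2$. Hence all pairs of systems satisfy

$$
Q|v^G-v^{G'}|^2\le CQ'\big(|v^G-v^{G'}|^2+\iota_G+\iota_{G'}\big)+Cr_n. \tag{16}
$$

The complementary event contributes at most $2/n$ to the risk. We now condition on a first sample for which (15) and (16) hold.

*Step 3: One suitable net.* Put

$$
\varepsilon_n^2=(V^{2m-2}/n^m)^{1/(m+1)}\log^5n,\qquad \alpha^2=\mathcal E+\varepsilon_n^2.
$$

We may assume that $\alpha$ is below a small constant, since otherwise (3) is trivial. Then $V\le n$, and direct calculation gives

$$
r_n\le\varepsilon_n^2,\qquad s^{2-2/m}\varepsilon_n^{-2/m}\log n\le n\varepsilon_n^2. \tag{17}
$$

By (14) and (15), there is $\eta\in\Gamma$ with $\alpha\le\eta\le C\alpha$ and $P_n\iota_{G^*}\le\eta^2$. Let $\varepsilon=C_0\eta\in\Gamma$, where $C_0$ is a large power of two. The constants $c$ and $C$ below do not depend on $C_0$ until it is fixed.

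By (15) and (16), the members of $\mathcal N=\mathcal N_{\eta,\varepsilon}$ satisfy $P\iota_G\le C\eta^2$. For large $C_0$, their log-odds are also $c\varepsilon$-separated in $L^2(P)$. By maximality, some $G^\circ\in\mathcal N$ has log-odds within empirical distance $\varepsilon$ of $v^{G^*}$. Then (14) and (16) give $\|v^{G^\circ}-u\|\le C\varepsilon$.

The map from log-odds to probabilities is bi-Lipschitz on $[-T,T]^{K-1}$. For large $C_0$, Proposition 3 and (17) therefore give

$$
\log\big|\{G\in\mathcal N:\|p^G-p\|\le R\}\big|\le C\frac R\varepsilon\,n\varepsilon_n^2\le\frac{CnR^2}{C_0^2}\qquad(R\ge\varepsilon). \tag{18}
$$

*Step 4: Minimizing the Brier loss.* Let $q$ and $q^\circ$ be fixed probability functions with $\|q-p\|\ge2\|q^\circ-p\|$. The difference of their Brier losses is bounded, has mean at least $\frac34\|q-p\|^2$, and has variance at most $C\|q-p\|^2$. Bernstein's inequality gives

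$$
\Pr\big(q\text{ has empirical loss at most that of }q^\circ\big)\le e^{-cn\|q-p\|^2}. \tag{19}
$$

Apply (19) on the second sample with $q^\circ=p^{G^\circ}$. Fix $C_0$ large enough. By (18), for $R\ge C\varepsilon$, the probability that the minimizer over $\mathcal N$ has error in $(R,2R]$ is at most $e^{-cnR^2/2}$. Summing over dyadic $R$, and using $n\varepsilon^2\ge1$, shows that this minimizer has risk at most $C\varepsilon^2\le C\alpha^2$.

Finally, apply (19) on the third sample to the at most $|\Gamma|^2$ candidates. The probability that $\|\hat p-p\|^2$ exceeds four times the best squared error by more than $t$ is at most $|\Gamma|^2e^{-cnt}$. Integration over $t$ adds at most $C\log n/n\le C\alpha^2$. This proves (3). □

**Proof of Theorem 2.** The family $\mathcal H_V$ has at most $CV$ real parameters. Given $r$ inputs, an arrangement of at most $CrV$ hyperplanes divides the parameter space into faces on which all scores at these inputs are affine. On each face, the predictions are determined by the signs of at most $Cr$ affine functions. There are thus at most $(CrV)^{CV}$ prediction patterns. This is less than $2^r/K$ when $r$ exceeds a sufficiently large multiple of $V\log V$, which proves the VC bound.

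For the lower bound, take $X$ uniform and

$$
p_k(x)\propto\exp(x_{\min(k,m-1)})\quad(k<K),\qquad p_K(x)\propto\exp(w(x)),
$$

where $0\le w\le1$ and $w$ is $\frac12$-Lipschitz in $\bar x$ for the maximum norm. Then $p_k\ge1/(eK)$.

For $m-1\le k<K$, the log-odds of the classes $\{1,\dots,m-2,k,K\}$ against class $K$ are $\bar x-w(x)\mathbf 1$. For fixed $x_m$, this map shrinks maximum-norm distances by a factor of at most two. Its law therefore has density at most $2^{m-1}$. These sets of classes all contain $K$ and cover every class, so $D(m,2^{m-1})$ holds.

*The estimation term.* Put

$$
N=2\Big\lceil\min\{n^{1/(m+1)},(n/V)^{1/3}\}\Big\rceil,\qquad N'=\lceil n/N^{m+1}\rceil,\qquad\delta=\frac1{2N}.
$$

Then $n\le N'N^{m+1}\le Cn$. Partition $\mathcal S$ into boxes of side $1/N$ in each coordinate of $\bar x$ and side $1/N'$ in $x_m$. Each box supports a hat of radius $\delta$ centered in it.

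A *diagonal* is a maximal sequence of boxes related by translation by $(1/N,\dots,1/N,0)$. The number of diagonals with at least $N/2$ boxes is at least

$$
N'(N/2)^{m-2}\ge cn/N^3\ge cV.
$$

Choose between $cV$ and $V/2$ such diagonals. Let $w$ be the sum of an arbitrary subset of the hats on them. This gives at least $cVN$ independent binary choices.

We verify that every such $w$ gives $\mathcal E(\mathcal H_V)=0$. For positive weights $\pi$, put

$$
\psi(\bar x)=\max_{k<K}\big(x_{\min(k,m-1)}+\log\pi_k\big)-\log\pi_K.
$$

The Bayes rule chooses $K$ exactly when $w>\psi$, and its choice among the other classes does not involve $w$. Deleting a hat can change this rule only if $0\le\psi\le\delta/2$ somewhere in its box. As $\psi$ is 1-Lipschitz, its value at the center must then lie in $[-\delta,3\delta/2]$.

Along a diagonal, the value at the center increases by exactly $2\delta$ at each step. At most two hats on each diagonal can therefore affect the rule. Deleting all the others represents the Bayes rule as a member of $\mathcal H_V$.

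Adding one hat changes $p$ by an amount of order $1/(N'N^{m+1})\asymp1/n$ in squared norm. Since the probabilities are bounded below, the Kullback–Leibler divergence between the corresponding samples is at most $C$. By (T4), the minimax risk is at least

$$
cVN/n\ge c\min\big\{Vn^{-m/(m+1)},(V/n)^{2/3}\big\}.
$$

*The approximation term.* Divide the range of $x_m$ into $n$ equal intervals. On each, let $w$ equal either $0$ or $c_1\sqrt{e_0}$. The Bayes rules for $w=0$ belong to $\mathcal H_V$, so Proposition 2 gives $\mathcal E(\mathcal H_V)\le e_0$ when $c_1$ is a small constant. Changing one interval changes $p$ by an amount of order $e_0/n$ in squared norm, with bounded sample divergence. By (T4), the minimax risk is at least $ce_0$.

The larger of the two lower bounds is at least half their sum. □
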